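\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Sequential and Parallel Multiblock ADMM for Nonconvex
Dynamics-Constrained Optimization: Horizon-Independent Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the multiblock ADMM for minimizing a nonconvex sum of stage costs subject to $n$ steps of nonlinear dynamics. Li and Yuan proved convergence for the forward sweep, with a proximal term on every block and penalties whose ratios grow at least factorially with $n$. Under their assumptions on the problem, we prove convergence with one common penalty for every sequential or parallel update schedule, including the Jacobi scheme that they left open. If neighboring blocks are not updated simultaneously, only the initial state needs a proximal term, and an example shows that this term cannot be removed. We then eliminate the dependence on the horizon. For uniformly hyperbolic dynamics, which may be chaotic, and smooth Lipschitz costs, the parameters can be chosen independently of $n$, and the best squared blockwise KKT residual in $K$ iterations is $O(\min\{n,\log K\}/K)$. Thus $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations make every block $\varepsilon$-stationary and $\varepsilon$-feasible, however long the horizon is. A matching lower bound shows that the rate is sharp for these algorithms.
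\end{abstract}

\section{Introduction}

Variational data assimilation \cite{ledimet} and trajectory optimization \cite{betts} seek a trajectory of a dynamical system that minimizes an accumulated cost. After discretization in time, a basic model is
\begin{equation}\label{eq:problem}
\min_x\ f(x):=\sum_{i=0}^n f_i(x_i)\qquad
\text{s.t.}\quad c_j(x):=x_{j+1}-\varphi(x_j)=0,\quad j=0,\dots,n-1,
\end{equation}
where $x_i\in\R^d$, the costs $f_i$ may be nonconvex, and $\varphi:\R^d\to\R^d$ is nonlinear. The horizon $n$ is typically large. One can eliminate $x_1,\dots,x_n$ and optimize over $x_0$, but for chaotic dynamics the derivatives of the reduced objective can grow exponentially with $n$. This favors methods that keep all states as unknowns.

The alternating direction method of multipliers (ADMM) \cite{glowinski} is such a method. The Lagrangian and the augmented Lagrangian of \eqref{eq:problem} are
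\[
L(x,\lambda)=f(x)+\inner{\lambda,c(x)},\qquad
L_\rho(x,\lambda)=L(x,\lambda)+\frac\rho2\norm{c(x)}^2 .
\]
We describe the order of the updates by a \emph{schedule}, an arbitrary fixed vector of integers $s=(s_0,\dots,s_n)$. Blocks are updated in increasing order of $s_i$, and blocks with equal $s_i$ are updated in parallel. Let $x^{k,i}(\xi)$ have $\xi$ in position $i$, the new value $x_l^k$ in every position $l$ with $s_l<s_i$, and the old value $x_l^{k-1}$ elsewhere. Given $t_i\ge0$, the algorithm is
\begin{equation}\label{eq:admm}
\begin{cases}
x_i^k\in\argmin\limits_{\xi\in\R^d}\Big\{L_\rho\big(x^{k,i}(\xi),\lambda^{k-1}\big)+\dfrac{\rho t_i}{2}|\xi-x_i^{k-1}|^2\Big\},& i=0,\dots,n,\\[2mm]
\lambda^k=\lambda^{k-1}+\rho\,c(x^k).
\end{cases}
\end{equation}
The schedule $s_i=i$ gives the forward Gauss--Seidel sweep. The odd--even schedule $s_i=i\bmod 2$ has two parallel phases, and $s\equiv0$ gives the Jacobi scheme.

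Our starting point is the theorem of Li and Yuan \cite{liyuan}. They analyze the forward sweep with a penalty $\rho_j$ for each constraint and a positive proximal coefficient $1/\eta_i$ for each block. They prove that the iterates are bounded, that accumulation points are KKT points, and that the smallest squared step in $K$ iterations is $o(1/K)$. Let $M_\varphi$ bound $\nabla\varphi$ on the relevant level set. Keeping single terms in their descent condition gives
\[
\rho_j>8(n-j)\eta_{j+2}M_\varphi^2\rho_{j+1}^2,\qquad
\eta_{j+2}\rho_{j+1}>8(n-j-1),\qquad 0\le j\le n-2 .
\]
Hence their theorem requires
\begin{equation}\label{eq:factorial}
\rho_0/\rho_{n-1}\ge(8M_\varphi)^{2(n-1)}\,n!\,(n-1)!
\end{equation}
for every choice of the $\eta_i$. Yet their experiments succeed on a chaotic system with $n=300$ and equal penalties. This raises the question of how much the parameters and the iteration count must depend on $n$.

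\subsection{Related work}

\textbf{Convex problems with linear constraints.}
With three or more blocks, the direct extension of ADMM can diverge \cite{chen}. Sufficiently large proximal terms make the Jacobi version converge \cite{deng}. For consensus problems, where each constraint couples two blocks, Wei and Ozdaglar \cite{wei} proved convergence of the sequential version without proximal terms. The energy identity in our Lemma~\ref{lem:frozen} is of the kind used in these two papers.

\textbf{Nonconvex problems with linear constraints.}
The analyses in \cite{hong,wang} control the multiplier through a smooth last block. Subtracting consecutive optimality conditions is also central to Prox-PDA \cite{proxpda}. Recently, Lin, Yang, Chen and Ma \cite{lin} obtained $O(\varepsilon^{-2})$ complexity for nonsmooth two-block splittings with a fixed penalty. Like ours, their proof uses a cumulative descent estimate and an initial phase of $O(\log\rho)$ iterations. Maia, Monteiro and Silva \cite{maia} give a parallel adaptive ADMM whose complexity is $O(B^2\varepsilon^{-3})$ for $B$ blocks.

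\textbf{Nonconvex problems with nonlinear constraints.}
The analysis in \cite{liyuan} builds on Xie and Wright \cite{xie} and on Cohen, Hallak and Teboulle \cite{cohen}. Other multiblock results require a last block that enters linearly and satisfies a range condition \cite{hien}, modify the dual update \cite{sun}, or increase the penalty \cite{pan}. Liu, Deng, Wang and Wen \cite{liu} prove $O(\varepsilon^{-2})$ complexity with a fixed penalty and the classical dual update, under a uniform linear independence constraint qualification (LICQ). Their method solves a linear system coupling all variables. Their bound contains the total objective gap, which for \eqref{eq:problem} is generally of order $n$.

\textbf{Long horizons.}
Exponential decay of sensitivity gives local linear rates for overlapping temporal decompositions, uniformly over the stages \cite{schwarz,fotd}. Those rates hold near a solution satisfying uniform second-order conditions. For hyperbolic systems, the bounded solvability of the linearized dynamics is the basis of shadowing theory \cite{coppel,palmer}, and it has been exploited in data assimilation \cite{leeuw}. We know of no earlier horizon-independent complexity bound for ADMM on \eqref{eq:problem} that holds away from a solution.

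\subsection{Contributions}

Theorem~\ref{thm:general} uses the assumptions of \cite{liyuan} on $f$ and $\varphi$. It replaces the hierarchy \eqref{eq:factorial} by any sufficiently large common penalty, and it covers every schedule. In particular, it settles the convergence of the Jacobi decomposition, which is posed as an open problem in \cite[Section~5]{liyuan}. For sequential and odd--even schedules one may take $t_1=\dots=t_n=0$. The permitted initial infeasibility does not shrink as the penalty grows, whereas \cite{liyuan} requires $|c_j(x^0)|=O(\rho_j^{-1/2})$. For analytic data the whole sequence converges.

Theorem~\ref{thm:horizon} is our main quantitative result. Under global derivative bounds and uniform LICQ, the penalty threshold, the permitted initial infeasibility and the bound on each multiplier are independent of $n$ and $d$. For uniformly hyperbolic dynamics we prove, in addition,
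\[
\min_{1\le k\le K}\norm{\nabla L(x^k,\lambda^k)}_\infty^2
=O\Big(\frac{\min\{n,\log K\}}{K}\Big),
\]
with a constant independent of $n$. Here $\norm{\cdot}_\infty$ is the largest block norm. No convexity, second-order condition or proximity to a solution is assumed. Proposition~\ref{prop:lower} shows that this rate is attained, and Proposition~\ref{prop:cycle} shows that the condition $t_0>0$ cannot be dropped.

Two observations drive the proofs. First, applying LICQ along suitably shifted iteration indices supplies the damping that proximal terms would otherwise provide. Second, for hyperbolic dynamics, only $O(\log K)$ blocks move appreciably during $K$ iterations once a geometric transient has passed.

\subsection{Organization}

Section~\ref{sec:pre} states the assumptions and verifies them for hyperbolic maps. Section~\ref{sec:analysis} proves the two theorems and discusses their scope. Section~\ref{sec:examples} gives the two sharpness examples, and Section~\ref{sec:conclusion} concludes.

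\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean or spectral norm of one block, $\norm{\cdot}$ for that of a full vector or matrix, and $\norm{y}_\infty=\max_i|y_i|$. Blocks with an index outside their range are zero. The Jacobian $J=J(x)$ of $c$ satisfies
\[
(Jy)_j=y_{j+1}-A_jy_j,\qquad (J^T\mu)_i=\mu_{i-1}-A_i^T\mu_i,\qquad A_j=\nabla\varphi(x_j).
\]
A KKT point is a zero of $\nabla L=(\nabla f+J^T\lambda,\ c)$. We denote the KKT residual of the $k$th iterate by $\cR^k=\nabla L(x^k,\lambda^k)$.

The first assumption restates Assumptions 2.1 and 2.4 of \cite{liyuan}, with $\rho^0$ the largest of their constants $\rho_i^0$.

\begin{assumption}\label{asm:basic}
The maps $f_i$ and $\varphi$ have locally Lipschitz derivatives. For some $\rho^0>0$, all sublevel sets of $P=f+\frac{\rho^0}{2}\norm{c}^2$ are bounded.
\end{assumption}

To track the dependence on $n$, we collect all quantitative information in one constant. Let $m_i\in\{0,1,2\}$ be the number of neighbors $l=i\pm1$ in $\{0,\dots,n\}$ with $s_l=s_i$.

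\begin{assumption}\label{asm:uniform}
There are a closed convex set $X\subseteq\R^d$ and constants $M\ge1$ and $M_\varphi\le M$ with the following properties.
\begin{enumerate}
\item[(a)] On $X$ we have $|\nabla f_i|\le M$ and $|\nabla\varphi|\le M_\varphi$, and $\nabla f_i$, $\nabla\varphi$ are $M$-Lipschitz.
\item[(b)] For all $i$ we have $0\le t_i\le M$. If $i=0$ or $m_i>0$, then $t_i\ge m_iM_\varphi+1/M$.
\item[(c)] For all $x$ in $\cN=\{x\in X^{n+1}:\norm{c(x)}_\infty\le1/M\}$ and all $\mu$,
\begin{equation}\label{eq:licq}
\norm{\mu}\le M\norm{J(x)^T\mu}.
\end{equation}
\end{enumerate}
\end{assumption}

For fixed $n$, part (c) is no restriction. Backward substitution in $\mu_{i-1}=(J^T\mu)_i+A_i^T\mu_i$ gives
\begin{equation}\label{eq:backsub}
\norm{\mu}\le(1+M_\varphi+\dots+M_\varphi^{n-1})\norm{J^T\mu}.
\end{equation}
The horizon-independent rate uses one more inequality.

\begin{assumption}\label{asm:hyp}
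For all $x\in\cN$ and all $y$,
\begin{equation}\label{eq:hyp}
\norm{y}\le M\big(\norm{J(x)y}+|y_0|+|y_n|\big).
\end{equation}
\end{assumption}

Assumptions~\ref{asm:uniform} and \ref{asm:hyp} remain true when $M$ is increased. For the following class of maps, \eqref{eq:licq} and \eqref{eq:hyp} hold uniformly in $n$.

\begin{defn}
Let $\nabla\varphi$ be bounded and Lipschitz on $\R^d$. We call $\varphi$ uniformly hyperbolic if there are $C_h\ge1$ and $\kappa\in(0,1)$ such that every orbit $\xi_{j+1}=\varphi(\xi_j)$, $j\ge0$, carries projections $\Pi_j$ with the following properties. The matrices $A_j=\nabla\varphi(\xi_j)$ satisfy $\Pi_{j+1}A_j=A_j\Pi_j$ and map $\ker\Pi_j$ bijectively onto $\ker\Pi_{j+1}$. Moreover,
\[
|\Phi(i,j)\Pi_j|\le C_h\kappa^{i-j},\qquad
|\Phi(j,i)(I-\Pi_i)|\le C_h\kappa^{i-j}\qquad(i\ge j\ge0),
\]
where $\Phi(i,j)=A_{i-1}\cdots A_j$, and $\Phi(j,i):\ker\Pi_i\to\ker\Pi_j$ is the inverse of its restriction.
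\end{defn}

Examples include smooth uniform contractions, uniformly expanding maps, and lifts of $C^2$ Anosov diffeomorphisms of the torus, such as small nonlinear perturbations of Arnold's cat map. The next statement is a finite-horizon form of the classical robustness of exponential dichotomies \cite{coppel,palmer}. We include a proof.

\begin{prop}\label{prop:hyp}
If $\varphi$ is uniformly hyperbolic, then \eqref{eq:licq} and \eqref{eq:hyp} hold with $X=\R^d$ and a constant $M$ independent of $n$.
\end{prop}

\begin{proof}
First let $\tilde J$ be the Jacobian along an exact orbit segment $\xi_0,\dots,\xi_q$. Define
\[
(Bg)_i=\sum_{j=0}^{i-1}\Phi(i,j+1)\Pi_{j+1}g_j-\sum_{j=i}^{q-1}\Phi(i,j+1)(I-\Pi_{j+1})g_j .
\]
Then $\tilde JB=I$, and Young's convolution inequality gives $\norm B\le M_0:=2C_h/(1-\kappa)$. Since $\Pi_0(Bg)_0=0$ and $(I-\Pi_q)(Bg)_q=0$, we have
\[
\mu=B^T\tilde J^T\mu,\qquad
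y_i=(B\tilde Jy)_i+\Phi(i,0)\Pi_0y_0+\Phi(i,q)(I-\Pi_q)y_q .
\]
Thus both inequalities hold on exact segments with constant $M_0$.

Now fix an integer $N\ge24M_0^2(1+M_\varphi^2)$. For a set $I$ of $N$ consecutive integers meeting $[0,n]$, let $y^I$ agree with $y$ on $I$ and vanish elsewhere, and define $\mu^I$ likewise. Enlarge $I$ by one index on each side and intersect with $[0,n]$. On this interval, $x$ is within $C_N\norm{c(x)}_\infty$ of the exact orbit starting at its first point, where $C_N$ depends only on $N$ and $M_\varphi$. If $\norm{c(x)}_\infty$ is below a threshold independent of $n$, the two Jacobians on this interval differ by at most $1/(2M_0)$. Therefore
\[
\norm{\mu^I}\le2M_0\norm{J^T\mu^I},\qquad
\norm{y^I}\le2M_0\big(\norm{Jy^I}+|y_0^I|+|y_n^I|\big).
\]
Each index lies in $N$ of the sets $I$. For two adjacent indices, $N-1$ sets contain both, and each index lies in exactly one set without the other. Squaring and summing over $I$ gives
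\[
N\norm y^2\le12M_0^2\Big(N\norm{Jy}^2+(1+M_\varphi^2)\norm y^2+N|y_0|^2+N|y_n|^2\Big).
\]
By the choice of $N$, the second term on the right can be absorbed, which proves \eqref{eq:hyp}. The same computation for $\mu$, without the boundary terms, proves \eqref{eq:licq}.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

We first derive estimates whose constants depend only on $M$. Both theorems follow from them.

\subsection{Main results}

Through Lemma~\ref{lem:descent}, Assumption~\ref{asm:uniform} is in force, and $x^0,\dots,x^K$ are iterates of \eqref{eq:admm} that lie in $X^{n+1}$. The letter $C$ denotes positive constants depending only on $M$. ``Small'' means below a positive threshold depending only on $M$. Put
\[
u^k=\lambda^k/\rho,\qquad r^k=c(x^k),\qquad v^k=x^k-x^{k-1},\qquad z^k=(u^k,r^k,v^k),
\]
with $v^0=0$. We group $z$ into the blocks $z_i=(u_i,r_i,v_i)$. The initial point and the penalty enter through
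\begin{equation}\label{eq:sigma}
\delta=\norm{c(x^0)}_\infty+\frac{\norm{\lambda^0}_\infty}{\rho},\qquad
\sigma=\delta+\frac1\rho .
\end{equation}

Let $[\cdot]$ be the indicator of a condition, and define $Q=Q(x)$ by
\[
(Qy)_i=t_iy_i+[s_{i-1}\ge s_i]\,A_{i-1}y_{i-1}+[s_{i+1}\ge s_i]\,A_i^Ty_{i+1}.
\]
Write $J_k=J(x^k)$, $Q_k=Q(x^k)$ and $p_j^k=\varphi(x_j^k)-\varphi(x_j^{k-1})$ for $0\le j<n$. In view of the dual update, the optimality condition of the $i$th subproblem is
\[
\frac{\nabla f_i(x_i^k)}{\rho}+u_{i-1}^k+[s_{i-1}\ge s_i]\,p_{i-1}^k
-\nabla\varphi(x_i^k)^T\big(u_i^k-[s_{i+1}\ge s_i]\,v_{i+1}^k\big)+t_iv_i^k=0 .
\]
Set $b_j^k=\nabla\varphi(x_j^k)v_j^k-p_j^k$ and $a_i^k=[s_{i-1}\ge s_i]\,b_{i-1}^k$. Then $|b_j^k|\le\frac M2|v_j^k|^2$, and
\begin{equation}\label{eq:system}
u^k-r^k=u^{k-1},\qquad
r^k-J_kv^k=r^{k-1}+b^k,\qquad
J_k^Tu^k+Q_kv^k=a^k-\frac{\nabla f(x^k)}{\rho}.
\end{equation}
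Introduce the linear maps
\[
\cE(x)(u,r,v)=(u-r,\ r-Jv,\ J^Tu+Qv),\qquad \cF(u,r,v)=(u,r,0).
\]
With $\cE_k=\cE(x^k)$, the system \eqref{eq:system} becomes
\begin{equation}\label{eq:compact}
\cE_kz^k=\cF z^{k-1}+h^k,\qquad h^k=\big(0,\ b^k,\ a^k-\nabla f(x^k)/\rho\big).
\end{equation}
The matrix $\cE(x)$ is block tridiagonal with bounded blocks, and $\norm{\cE(x)-\cE(x')}\le C\norm{x-x'}_\infty$ on $X^{n+1}$.

We will treat \eqref{eq:compact} as a perturbed linear system. To do so, we must first show that a small error is not amplified as it passes through the blocks of one sweep.

\begin{lemma}\label{lem:sweep}
If $\omega=\norm{u^{k-1}}_\infty+\norm{r^{k-1}}_\infty+1/\rho$ is small, then $\norm{z^k}_\infty\le C\omega$.
\end{lemma}

\begin{proof}
Drop the superscript $k$, and put
\[
q=u^{k-1}+r^{k-1},\qquad
\alpha_i=[s_{i-1}<s_i]\,p_{i-1},\qquad
\beta_i=[s_{i+1}<s_i]\,v_{i+1}.
\]
After division by $\rho$ and up to a constant, the value of the $i$th subproblem at its solution is
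\[
f_i(x_i^k)/\rho+\tfrac12|q_{i-1}-\alpha_i+v_i|^2+\tfrac12|q_i+\beta_i-p_i|^2+\tfrac{t_i}{2}|v_i|^2 .
\]
The first square is absent for $i=0$, and the second is absent for $i=n$. Comparison with the value at $x_i^{k-1}$ gives
\[
\tfrac12\big(t_i+[i\ge1]\big)|v_i|^2+\tfrac12|p_i|^2
\le(C\omega+|\alpha_i|)|v_i|+(\omega+|\beta_i|)|p_i| .
\]
Since $t_0\ge1/M$, for all $i$ we obtain
\begin{equation}\label{eq:crude}
|v_i|+|p_i|\le C(\omega+|\alpha_i|+|\beta_i|).
\end{equation}

For $1\le i\le n-1$, take the inner product of the optimality condition with $v_i$. Substitute $\nabla\varphi(x_i^k)v_i=p_i+b_i$, and use \eqref{eq:crude} in the terms containing $b_i$. This yields
\[
|v_i|^2+|p_i|^2\le|\alpha_i||v_i|+|\beta_i||p_i|+e_i|v_i|,\qquad
e_i=C(\omega+|\alpha_i|^2+|\beta_i|^2).
\]
If $\alpha_{i+1}\ne0$, then $s_i<s_{i+1}$ and $\beta_i=0$. Maximizing over $|v_i|$ then gives $|p_i|\le(|\alpha_i|+e_i)/2$. If $\beta_{i-1}\ne0$, then $\alpha_i=0$. Maximizing over $|p_i|$ gives $|v_i|^2\le|\beta_i|^2/4+e_i|v_i|$, so $|v_i|\le|\beta_i|/2+e_i$. Hence, for a constant $C_1$,
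\[
|\alpha_{i+1}|\le\tfrac12|\alpha_i|+C_1|\alpha_i|^2+C_1\omega,\qquad
|\beta_{i-1}|\le\tfrac12|\beta_i|+C_1|\beta_i|^2+C_1\omega .
\]
At the ends, $\alpha_1\ne0$ implies $\alpha_0=\beta_0=0$, and $\beta_{n-1}\ne0$ implies $\alpha_n=\beta_n=0$. So \eqref{eq:crude} gives $|\alpha_1|,|\beta_{n-1}|\le C_1\omega$ after enlarging $C_1$. If $16C_1^2\omega\le1$, forward and backward induction give $|\alpha_i|,|\beta_i|\le4C_1\omega$ for all $i$. Now \eqref{eq:crude} bounds $v^k$, and the first two equations of \eqref{eq:system} bound $r^k$ and $u^k$.
\end{proof}

The central step is the stability of the linear part with frozen coefficients, uniformly in the horizon and the schedule.

\begin{lemma}\label{lem:frozen}
Let $x\in\cN$. Then
\begin{equation}\label{eq:coercive}
\inner{Qy,y}+\tfrac12\norm{Jy}^2\ge\frac1{2M}\norm y^2\qquad\text{for all }y.
\end{equation}
The matrix $\cE=\cE(x)$ is invertible with $\norm{\cE^{-1}}\le C$, and $G=\cE^{-1}\cF$ satisfies $\sum_{k\ge0}\norm{G^kz}^2\le C\norm z^2$ for all $z$.
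\end{lemma}

\begin{proof}
Split $J=U+V$ according to which end of each constraint is updated first:
\[
\big((Uy)_j,(Vy)_j\big)=
\begin{cases}
(-A_jy_j,\ y_{j+1}),& s_j<s_{j+1},\\
(y_{j+1},\ -A_jy_j),& s_j>s_{j+1},\\
(0,\ (Jy)_j),& s_j=s_{j+1}.
\end{cases}
\]
Then $Q=S-U^TV$, where $S$ is the symmetric matrix with
\[
\norm y_S^2:=\inner{Sy,y}=\sum_it_i|y_i|^2+2\sum_{j:\,s_j=s_{j+1}}\inner{A_jy_j,y_{j+1}}
\ge\sum_i(t_i-m_iM_\varphi)|y_i|^2 .
\]
All coefficients in the last sum are nonnegative, and they are at least $1/M$ when $i=0$ or $m_i>0$. Every other $y_i$ is the $(i-1)$th block of $Uy$ or of $Vy$. Consequently,
\begin{equation}\label{eq:UV}
\inner{Qy,y}+\tfrac12\norm{Jy}^2=\norm y_S^2+\tfrac12\norm{Uy}^2+\tfrac12\norm{Vy}^2\ge\frac1{2M}\norm y^2 .
\end{equation}
The equation $\cE(u,r,v)=(h_1,h_2,h_3)$ reduces to $(J^TJ+Q)v=h_3-J^T(h_1+h_2)$. Thus \eqref{eq:UV} also bounds $\cE^{-1}$.

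For the rest of this proof, let $(u^k,r^k,v^k)$ denote $G^kz$. For $k\ge1$,
\begin{equation}\label{eq:homog}
u^k=u^{k-1}+r^k,\qquad r^k=r^{k-1}+Jv^k,\qquad J^Tu^k+Qv^k=0 .
\end{equation}
By \eqref{eq:licq}, there is $y^0$ with $Jy^0=r^0$ and $\norm{y^0}\le M\norm{r^0}$. Put $y^k=y^{k-1}+v^k$, so that $Jy^k=r^k$, and define
\[
e^k=r^k-Vv^k=r^{k-1}+Uv^k,\qquad
H_k=\norm{u^k}^2+\norm{Vy^k}^2+\norm{y^k}_S^2 .
\]
Multiply the last equation of \eqref{eq:homog} by $y^k$ and use $Uy^k=r^k-Vy^k$. We get
\[
\inner{u^k,r^k}+\inner{Sv^k,y^k}+\inner{Vv^k,Vy^k}-\inner{Vv^k,r^k}=0 ,
\]
which is the identity
\begin{equation}\label{eq:energy}
H_{k-1}-H_k=\norm{e^k}^2+\norm{v^k}_S^2 .
\end{equation}
In particular, $\norm{u^k}^2\le H_0\le C\norm z^2$.

Since $S$ may vanish on all blocks but one, \eqref{eq:energy} does not yet give summability of $\norm{u^k}^2$ or $\norm{v^k}^2$. Using $u^k-Vv^k=u^{k-1}+e^k$, rewrite the last equation of \eqref{eq:homog} as
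\begin{equation}\label{eq:transport}
V^Tu^k+U^Tu^{k-1}=-U^Te^k-Sv^k .
\end{equation}
Fix $N\ge1$. Let $\tilde u^k=u^k$ for $0\le k\le N$ and $\tilde u^k=0$ for all other integers $k$. Put $g^k=V^T\tilde u^k+U^T\tilde u^{k-1}$. For $1\le k\le N$, the vector $g^k$ is given by \eqref{eq:transport}. The only other nonzero terms are $g^0=V^Tu^0$ and $g^{N+1}=U^Tu^N$. Hence \eqref{eq:energy} implies $\sum_{k\in\mathbb Z}\norm{g^k}^2\le CH_0$.

By the definition of $U$ and $V$,
\[
g_i^k=\tilde u_{i-1}^{\,k-\ell_i^-}-A_i^T\tilde u_i^{\,k-\ell_i^+},\qquad
\ell_i^\pm=[s_i<s_{i\pm1}],
\]
with $\ell_0^-=\ell_n^+=0$. Because the constraints form a chain, these delays can be removed by shifting the iteration index of each multiplier. Set $\tau_{-1}=0$ and $\tau_i=\tau_{i-1}+\ell_i^--\ell_i^+$, and let $\mu_j^l=\tilde u_j^{\,l+\tau_j}$. Then
\[
(J^T\mu^l)_i=g_i^{\,l+\tau_i+\ell_i^+}.
\]
Apply \eqref{eq:licq} to each $\mu^l$ and sum over $l\in\mathbb Z$. The shifts do not change the sums, so
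\[
\sum_{k=0}^N\norm{u^k}^2=\sum_{l\in\mathbb Z}\norm{\mu^l}^2
\le M^2\sum_{k\in\mathbb Z}\norm{g^k}^2\le C\norm z^2 .
\]
Let $N\to\infty$. The same bound follows for $r^k=u^k-u^{k-1}$, and then for $Vv^k=r^k-e^k$ and $Uv^k=e^k-r^{k-1}$. Finally, \eqref{eq:UV} and \eqref{eq:energy} give it for $v^k$.
\end{proof}

A Euclidean bound alone would lose a factor $\sqrt n$ when applied to one block. We therefore use weights. A positive vector $w=(w_0,\dots,w_n)$ is a \emph{$\gamma$-weight} if $|\log(w_{i+1}/w_i)|\le\gamma$ for all $i$. Let $W$ multiply the $i$th block by $w_i$, and put $\norm z_w=\norm{Wz}$. The next lemma combines the freezing method for slowly varying systems \cite{desoer} with the conjugation argument of Combes and Thomas \cite{combes}.

\begin{lemma}\label{lem:weighted}
There are $\gamma\in(0,\frac1{4M}]$ and $\theta\in(0,1)$, depending only on $M$, with the following property. Suppose that for $l<j\le k$ we have $x^j\in\cN$, the step $\norm{v^j}_\infty$ is small, and $\cE_j\zeta^j=\cF\zeta^{j-1}+g^j$. Then, for every $\gamma$-weight $w$,
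\[
\norm{\zeta^k}_w\le C\theta^{k-l}\norm{\cF\zeta^l}_w+C\sum_{j=l+1}^k\theta^{k-j}\norm{g^j}_w .
\]
The same inequality holds for $\norm\cdot_\infty$.
\end{lemma}

\begin{proof}
Let $G_j=\cE_j^{-1}\cF$ and $\norm z_{(j)}^2=\sum_{m\ge0}\norm{G_j^mz}^2$. Lemma~\ref{lem:frozen} gives $\norm z\le\norm z_{(j)}\le C_0\norm z$. Since $\norm{G_jz}_{(j)}^2=\norm z_{(j)}^2-\norm z^2$, the induced norm satisfies $\norm{G_j}_{(j)}\le1-2\kappa_0$, where $\kappa_0=1/(4C_0^2)$. Choose $N$ with $C_0(1-\kappa_0)^N\le1/2$.

The matrix $W$ commutes with $\cF$. Since $\cE_m$ is block tridiagonal, for $l<j\le m\le k$ with $m<j+N$ we have
\[
\norm{W\cE_mW^{-1}-\cE_j}\le C\Big(\gamma+N\max_{l<i\le k}\norm{v^i}_\infty\Big).
\]
If $\gamma$ and the steps are small, it follows that
\[
\norm{W\cE_m^{-1}W^{-1}}\le C,\qquad \norm{WG_mW^{-1}}_{(j)}\le1-\kappa_0 .
\]
A product of at most $N$ consecutive matrices $WG_mW^{-1}$ therefore has spectral norm at most $C_0$, and a product of exactly $N$ has norm at most $1/2$. Unrolling the recursion proves the claim with $\theta=2^{-1/N}$.

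For the maximum norm, fix $i$ and take $w_j=e^{-\gamma|j-i|}$. Then $|z_i|\le\norm z_w\le C\norm z_\infty$.
\end{proof}

From now on $\gamma$ and $\theta$ are fixed, and $\vartheta=\sqrt\theta$. For a given $\gamma$-weight we write
\[
D_k^2=\norm{r^k}_w^2+\norm{v^k}_w^2 .
\]
We can now bound the multipliers and their increments.

\begin{lemma}\label{lem:bounds}
If $\sigma$ is small, then $x^k\in\cN$ and
\begin{equation}\label{eq:sup}
\norm{z^k}_\infty\le C(\delta\vartheta^k+1/\rho),\qquad 0\le k\le K .
\end{equation}
Moreover, for every $\gamma$-weight and $1\le l\le k\le K$,
\begin{equation}\label{eq:increment}
\norm{r^k}_w\le C\theta^{k-l}D_l+C\sigma\sum_{j=l+1}^k\theta^{k-j}\norm{v^j}_w .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta_k=\delta\vartheta^k+1/\rho\le\sigma$. We prove $\norm{z^k}_\infty\le B\delta_k$ by induction, with $B\ge1$ chosen below. The case $k=0$ is immediate. Suppose that the bound holds before step $k$ and that $B\sigma$ is small. Since $\delta_{j-1}\le\delta_j/\vartheta$, Lemma~\ref{lem:sweep} gives $\norm{z^j}_\infty\le CB\delta_j$ for all $j\le k$, with $C$ independent of $B$. Thus these iterates lie in $\cN$, their steps are small, and
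\[
\norm{h^j}_\infty\le M/\rho+CB^2\sigma\delta_j .
\]
Apply Lemma~\ref{lem:weighted} to \eqref{eq:compact} and use $\sum_{j=1}^k\theta^{k-j}\delta_j\le C\delta_k$. We obtain
\[
\norm{z^k}_\infty\le C_1(1+B^2\sigma)\delta_k ,
\]
where $C_1\ge1$ is independent of $B$. Taking $B=2C_1$ and $\sigma$ small closes the induction.

For $j\ge2$, the differences $\zeta^j=z^j-z^{j-1}$ satisfy
\[
\cE_j\zeta^j=\cF\zeta^{j-1}+g^j,\qquad g^j=h^j-h^{j-1}-(\cE_j-\cE_{j-1})z^{j-1}.
\]
By \eqref{eq:sup} and the Lipschitz bounds,
\[
\norm{a^j}_w+\norm{b^j}_w+\frac{\norm{\nabla f(x^j)-\nabla f(x^{j-1})}_w}{\rho}
+\norm{(\cE_j-\cE_{j-1})z^{j-1}}_w\le C\sigma\norm{v^j}_w .
\]
For the last term, we used that each nonzero block in row $i$ of $\cE_j-\cE_{j-1}$ is bounded by $C(|v_{i-1}^j|+|v_i^j|)$, while $\norm{z^{j-1}}_\infty\le C\sigma$. Hence $\norm{g^j}_w\le C\sigma(\norm{v^j}_w+\norm{v^{j-1}}_w)$. Also, $\cF\zeta^l=(r^l,r^l-r^{l-1},0)$ has weighted norm at most $CD_l$. The first component of $\zeta^k$ is $r^k$, so Lemma~\ref{lem:weighted} gives \eqref{eq:increment}.
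\end{proof}

The last equation of \eqref{eq:system} says that $\nabla_xL(x^k,\lambda^k)=\rho(a^k-Q_kv^k)$. For small $\sigma$ and $k\ge1$ we thus have
\begin{equation}\label{eq:residual}
\norm{\cR^k}\le C\rho(\norm{v^k}+\norm{r^k}),\qquad
\norm{\cR^k}_\infty\le C\rho(\norm{v^k}_\infty+\norm{r^k}_\infty).
\end{equation}
To sum these residuals we use a weighted Lagrangian, in the spirit of the local energy balances for extended gradient systems \cite{gallay}. Define
\[
\Psi(k)=\sum_{i=0}^nw_i^2\Big(\frac{f_i(x_i^k)}{\rho}+\inner{u_i^k,r_i^k}\Big),\qquad
T_k=\sum_{j=0}^{n-1}|w_{j+1}^2-w_j^2|\,|v_{j+1}^k| .
\]
For $w\equiv1$ we have $\Psi(k)=L(x^k,\lambda^k)/\rho$ and $T_k=0$.

\begin{lemma}\label{lem:descent}
If $\sigma$ is small, then for every $\gamma$-weight and $1\le l\le K$,
\begin{equation}\label{eq:descent}
\Psi(K)+\frac1{8M}\sum_{k=l+1}^KD_k^2\le\Psi(l)+CD_l^2+C\sigma\sum_{k=l+1}^KT_k .
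\end{equation}
\end{lemma}

\begin{proof}
Write $u,v,a,J,Q$ for the quantities at step $k$. The dual update gives
\[
\inner{u_i^k,r_i^k}-\inner{u_i^{k-1},r_i^{k-1}}=\inner{u_i,r_i^k-r_i^{k-1}}+\inner{r_i^k,r_i^{k-1}} .
\]
Expand $f_i$ at $x_i^k$ and use \eqref{eq:system} and \eqref{eq:sup}. From step $k-1$ to step $k$, the $i$th parenthesis in $\Psi$ increases by at most
\[
\inner{a_i-(Qv)_i,v_i}+\inner{u_i,v_{i+1}}-\inner{u_{i-1},v_i}+\inner{r_i^k,r_i^{k-1}}+C\sigma|v_i|^2 .
\]
Multiply by $w_i^2$ and sum. The terms containing $a_i$ contribute at most $C\sigma\norm v_w^2$. After summation by parts, the terms containing $u$ contribute at most $C\sigma T_k$. Thus
\[
\Psi(k)-\Psi(k-1)\le-\inner{WQv,Wv}+\inner{Wr^k,Wr^{k-1}}+C\sigma\norm v_w^2+C\sigma T_k .
\]
We next move $W$ through $Q$ and $J$, using the identities
\begin{align}
\inner{WQv,Wv}-\inner{QWv,Wv}&=\sum_{|i-j|=1}w_i(w_i-w_j)\inner{Q_{ij}v_j,v_i},\notag\\
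(JWv)_j-w_j(Jv)_j&=(w_{j+1}-w_j)v_{j+1}.\label{eq:commutator}
\end{align}
Since $\norm v_\infty\le C\sigma$, the first difference is at most $C\sigma T_k$ in absolute value, and $\norm{JWv}^2\le\norm{Jv}_w^2+C\sigma T_k$. Moreover, \eqref{eq:system} gives $\norm{Jv}_w^2\le\norm{r^k-r^{k-1}}_w^2+C\sigma\norm v_w^2$. Applying \eqref{eq:coercive} to $Wv$, we find for small $\sigma$ that
\begin{equation}\label{eq:onestep}
\Psi(k)-\Psi(k-1)\le-\frac1{4M}\norm{v^k}_w^2+\frac12\norm{r^k}_w^2+\frac12\norm{r^{k-1}}_w^2+C\sigma T_k .
\end{equation}
By \eqref{eq:increment} and Young's convolution inequality,
\[
\sum_{k=l}^K\norm{r^k}_w^2\le CD_l^2+C\sigma^2\sum_{k=l+1}^K\norm{v^k}_w^2 .
\]
Sum \eqref{eq:onestep} over $l<k\le K$ and add twice this inequality. For small $\sigma$, the result implies \eqref{eq:descent}.
\end{proof}

We now return to the assumptions of \cite{liyuan}, where the confinement of the iterates has to be proved.

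\textbf{Choice of the parameters.}
Let Assumption~\ref{asm:basic} hold and fix $R_0>0$. Put
\[
\bar\alpha=1+\max\{f(x):\norm x_\infty\le R_0+1\}.
\]
Choose $R_1\ge R_0+1$ such that $P(x)\le\bar\alpha$ implies $\norm x_\infty\le R_1$. Let $X=\{\xi:|\xi|\le R_1+1\}$ and $M_\varphi=\max_X|\nabla\varphi|$. For a given schedule, take any $t_0,\dots,t_n\ge0$ such that
\begin{equation}\label{eq:t}
t_i>m_iM_\varphi\qquad\text{whenever } i=0\text{ or }m_i>0 .
\end{equation}
If no two neighbors are updated simultaneously, \eqref{eq:t} requires only $t_0>0$. For the Jacobi scheme, $t_i>2M_\varphi$ suffices.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{asm:basic} hold. Fix $R_0>0$, any schedule, and parameters $t_i$ satisfying \eqref{eq:t}. There is $\bar\sigma>0$ such that the following holds whenever
\[
\norm{x^0}_\infty\le R_0,\qquad \norm{c(x^0)}_\infty+\frac{1+\norm{\lambda^0}_\infty}{\rho}\le\bar\sigma .
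\]
All subproblems in \eqref{eq:admm} have solutions. For every choice of these solutions, the sequence $(x^k,\lambda^k)$ is bounded and
\[
\sum_{k\ge1}\big(\norm{\cR^k}^2+\norm{x^k-x^{k-1}}^2+\norm{\lambda^k-\lambda^{k-1}}^2\big)<\infty .
\]
In particular, every accumulation point is a KKT point, and the smallest of the first $K$ summands is $o(1/K)$. If the $f_i$ and $\varphi$ are real analytic, the whole sequence converges.
\end{theorem}

\begin{proof}
By \eqref{eq:backsub}, Assumption~\ref{asm:uniform} holds on $X$ for some $M$. In this proof, $C'$ and $\bar\sigma$ may depend on the problem, $R_0$ and the $t_i$, but not on $\rho$, $k$ or the initial point. We prove by induction that $x^k$ exists and satisfies $\norm{x^k}_\infty\le R_1$. Suppose that this holds before step $k$. Lemma~\ref{lem:bounds} gives $\norm{u^{k-1}}+\norm{r^{k-1}}\le C'\sigma$.

We first show, in the order of the schedule, that each subproblem is solvable and that $|v_i^k|\le C'\sqrt\sigma$. Let $\tilde x=x^{k,i}(x_i^{k-1})$. By the claim for the earlier blocks, $\tilde x\in X^{n+1}$ and $\norm{c(\tilde x)}\le C'\sqrt\sigma$. Hence $L_\rho(\tilde x,\lambda^{k-1})/\rho\le C'\sigma$. On the other hand, $P$ is bounded below, and for $\rho\ge2\rho^0$ every $x$ satisfies
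\[
\frac{L_\rho(x,\lambda^{k-1})}{\rho}\ge\frac{\inf P}{\rho}-2\norm{u^{k-1}}^2+\frac18\norm{c(x)}^2 .
\]
Consider any $x=x^{k,i}(\xi)$ whose subproblem value does not exceed that of $\tilde x$. Then
\[
\norm{c(x)}^2+t_i|\xi-x_i^{k-1}|^2\le C'\sigma .
\]
For $i=0$ we have $t_0>0$, and for $i\ge1$ we have $\xi-x_i^{k-1}=c_{i-1}(x)-c_{i-1}(\tilde x)$. In both cases $|\xi-x_i^{k-1}|\le C'\sqrt\sigma$. This sublevel set is therefore compact, so minimizers exist, and all of them obey the claimed bound. The constant is enlarged at most $n+1$ times in one sweep. For small $\bar\sigma$ we conclude that $x^k\in X^{n+1}$, so Lemmas~\ref{lem:bounds} and \ref{lem:descent} apply up to step $k$.

Let $k_0=\lceil\log\rho/\log(1/\vartheta)\rceil$. If $k\le k_0$, then \eqref{eq:sup} gives
\[
\norm{x^k-x^0}_\infty\le C(\delta+k_0/\rho)\le1
\]
for small $\bar\sigma$, so $\norm{x^k}_\infty\le R_0+1$. If $k>k_0$, then $\norm{z^{k_0}}$ and $\norm{z^k}$ are at most $C'/\rho$. Lemma~\ref{lem:descent} with $w\equiv1$ and $l=k_0$ gives $f(x^k)\le f(x^{k_0})+C'/\rho$. Hence
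\[
P(x^k)\le\bar\alpha-1+C'/\rho\le\bar\alpha .
\]
In both cases $\norm{x^k}_\infty\le R_1$, which completes the induction.

The multipliers are bounded by \eqref{eq:sup}. Thus, for $w\equiv1$, the sequence $\Psi(k)$ is bounded, and \eqref{eq:descent} gives $\sum_kD_k^2<\infty$. The asserted summability follows from \eqref{eq:residual} and $\lambda^k-\lambda^{k-1}=\rho r^k$. Continuity of $\nabla L$ identifies the accumulation points. Averaging over $K/2\le k\le K$ gives the rate $o(1/K)$.

For analytic data we adapt the standard finite-length argument (see, e.g., \cite{attouch}). Constants $C''$ may now depend on the sequence. By \eqref{eq:descent}, $\limsup_k\Psi(k)\le\Psi(l)+CD_l^2$ for every $l$. Hence $\Psi(k)$ has a limit $\Psi_*$, and
\[
\Sigma_l:=\sum_{k\ge l}D_k^2\le C''\big(|\Psi(l)-\Psi_*|+D_l^2\big).
\]
The {\L}ojasiewicz inequality \cite{loj} states that near each critical point $\bar p$ of the analytic function $L$, one has $|L-L(\bar p)|^\beta\le C''\norm{\nabla L}$ for some $\beta\in[1/2,1)$. The accumulation points form a compact set of critical points on which $L=\rho\Psi_*$. By a finite covering, one such inequality holds at all sufficiently late iterates. Together with \eqref{eq:residual} and $D_l\to0$, it gives $\Sigma_l^\beta\le C''D_l$. As long as $\Sigma_l>0$, concavity yields
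\[
\Sigma_l^{1-\beta}-\Sigma_{l+1}^{1-\beta}\ge(1-\beta)D_l^2\,\Sigma_l^{-\beta}\ge D_l/C'' .
\]
Therefore $\sum_lD_l<\infty$, and $(x^k,\lambda^k)$ is a Cauchy sequence.
\end{proof}

When the derivative bounds hold globally, no confinement argument is needed, and the constants retain their independence of $n$.

\begin{theorem}\label{thm:horizon}
Let Assumption~\ref{asm:uniform} hold with $X=\R^d$, and suppose that $f_i(x_i^0)-\inf f_i\le M$ for every $i$. Define $\delta,\sigma$ by \eqref{eq:sigma}, and put $\Lambda=\rho+\rho^2\delta^2$. There are $\bar\sigma,C>0$ and $\vartheta\in(0,1)$, depending only on $M$, such that every sequence generated by \eqref{eq:admm} with $\sigma\le\bar\sigma$ satisfies
\begin{equation}\label{eq:part1}
\norm{\lambda^k}_\infty+\rho\norm{c(x^k)}_\infty\le C(1+\rho\delta\vartheta^k),\qquad
\sum_{k\ge1}\norm{\cR^k}^2\le Cn\Lambda .
\end{equation}
If Assumption~\ref{asm:hyp} also holds, then for all $K\ge2$,
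\begin{equation}\label{eq:part2}
\min_{1\le k\le K}\norm{\cR^k}_\infty^2\le\frac1K\sum_{k=1}^K\norm{\cR^k}_\infty^2
\le C\Lambda\,\frac{\min\{n,\log K\}}{K}.
\end{equation}
The right-hand side also bounds $\min_{1\le k\le K}\norm{\cR^k}^2$ once $K\ge C\log(n+1)$.
\end{theorem}

\begin{proof}
Each subproblem is coercive, so the iterates exist. The first bound in \eqref{eq:part1} follows from \eqref{eq:sup}. That estimate also gives $f_i(x_i^1)-f_i(x_i^K)\le C$ and $\norm{z^k}_\infty\le C\sigma$. Since $1/\rho+\sigma^2\le C\Lambda/\rho^2$, Lemma~\ref{lem:descent} with $l=1$ shows that every $\gamma$-weight satisfies
\begin{equation}\label{eq:budget}
\sum_{k=1}^KD_k^2\le\frac{C\Lambda}{\rho^2}\sum_{i=0}^nw_i^2+C\sigma\sum_{k=2}^KT_k .
\end{equation}
The choice $w\equiv1$ and \eqref{eq:residual} prove the second bound in \eqref{eq:part1}.

Now let Assumption~\ref{asm:hyp} hold, and put $\nu_i=\min\{i,n-i\}$. We claim that blocks far from both ends almost stop moving:
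\begin{equation}\label{eq:interior}
|v_i^k|+|r_i^k|\le C\pi_k,\qquad \pi_k:=\sigma\vartheta^k+e^{-\gamma\nu_i}/\rho,\qquad k\ge1 .
\end{equation}
Fix $i$ and take $w_j=e^{-\gamma|j-i|}$. Apply \eqref{eq:hyp} at $x^k$ to the vector $Wv^k$. By \eqref{eq:commutator},
\[
\norm{v^k}_w\le M\Big(\norm{J_kv^k}_w+(e^\gamma-1)\norm{v^k}_w+2e^{-\gamma\nu_i}\norm{v^k}_\infty\Big).
\]
Here $M(e^\gamma-1)\le1/2$. Also, $J_kv^k=r^k-r^{k-1}-b^k$ and $\norm{b^k}_w\le C\sigma\norm{v^k}_w$. For small $\sigma$ we obtain
\[
\norm{v^k}_w\le C\big(\norm{r^k}_w+\norm{r^{k-1}}_w+\pi_k\big).
\]
For this weight, $D_1\le C\sigma$. Inserting \eqref{eq:increment} with $l=1$ therefore gives
\[
D_k\le C\pi_k+C\sigma\sum_{j=1}^k\theta^{k-j}D_j
\]
for $k\ge2$, and the case $k=1$ is immediate. Since $\sum_{j=1}^k\theta^{k-j}\pi_j\le C\pi_k$, the finite number $Z=\max_{1\le k\le K}D_k/\pi_k$ satisfies $Z\le C+C\sigma Z$. Hence $Z\le C$ for small $\sigma$, which proves \eqref{eq:interior}.

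Next choose
\[
m=\lceil\gamma^{-1}\log K\rceil,\qquad w_i=\exp\big(-\gamma\max\{\nu_i-m,0\}\big).
\]
This is a $\gamma$-weight with $\sum_iw_i^2\le C\log K$ and $\sum_j|w_{j+1}^2-w_j^2|\le2$. Moreover, $w_{j+1}\ne w_j$ implies $\nu_{j+1}\ge m$. By \eqref{eq:interior},
\[
T_k\le C\Big(\sigma\vartheta^k+\frac1{\rho K}\Big),\qquad\text{so}\qquad
\sigma\sum_{k=2}^KT_k\le C\sigma^2 .
\]
Thus \eqref{eq:budget} gives
\[
\sum_{k=1}^K\ \sum_{i:\,\nu_i\le m}\big(|v_i^k|^2+|r_i^k|^2\big)\le\frac{C\Lambda\log K}{\rho^2}.
\]
For the remaining blocks, if there are any, \eqref{eq:interior} gives
\begin{align*}
\max_{i:\,\nu_i>m}\big(|v_i^k|^2+|r_i^k|^2\big)&\le C\big(\sigma^2\vartheta^{2k}+(\rho K)^{-2}\big),\\
\sum_{i:\,\nu_i>m}\big(|v_i^k|^2+|r_i^k|^2\big)&\le C\big(n\sigma^2\vartheta^{2k}+(\rho K)^{-2}\big).
\end{align*}
The first right-hand side sums to at most $C\sigma^2$ over $1\le k\le K$. Together with \eqref{eq:residual} and \eqref{eq:part1}, this proves \eqref{eq:part2}. If $n\vartheta^K\le1$, the second right-hand side sums to at most $C\sigma^2$ over $K/2\le k\le K$. This proves the Euclidean statement.
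\end{proof}

\subsection{Generalization and discussion}

\textbf{Iteration complexity.}
Let $\varphi$ be uniformly hyperbolic, and let the gradients of the costs, their Lipschitz constants and the initial gaps $f_i(x_i^0)-\inf f_i$ be bounded uniformly. By Proposition~\ref{prop:hyp}, one constant $M$ serves all horizons. Take $\lambda^0=0$, $\rho=2/\bar\sigma$ and $\norm{c(x^0)}_\infty\le\bar\sigma/2$. Theorem~\ref{thm:horizon} gives $\norm{\cR^k}_\infty\le\varepsilon$ within $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations, and $\norm{\cR^k}\le\varepsilon$ within $O(\log n+\varepsilon^{-2}\log(1/\varepsilon))$ iterations. For the Jacobi and odd--even schedules, these bounds also count rounds of parallel subproblem solves with nearest-neighbor communication.

\textbf{Non-autonomous dynamics and implicit schemes.}
The proofs in this section never use that the same map occurs in different constraints. Both theorems therefore hold for $x_{j+1}=\varphi_j(x_j)$ under the corresponding assumptions. An implicit scheme $\phi(x_{j+1})=x_j$ takes the form \eqref{eq:problem} after reversing the indices, as observed in \cite{liyuan}. There the sweep must be reversed as well. Here any schedule is allowed, provided that the reversed problem satisfies the assumptions, with $x_n$ in the role of the initial state.

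\textbf{Scope.}
Our proximal coefficient on $x_0$ is proportional to $\rho$, while \cite{liyuan} allows an arbitrary positive coefficient in combination with \eqref{eq:factorial}. Thus our parameter region does not contain theirs. The threshold in Theorem~\ref{thm:general} may depend on $n$. Theorem~\ref{thm:horizon} covers Huber losses and smooth periodic costs, but not quadratic costs on all of $\R^d$. Its bound \eqref{eq:part2} is not uniform in $n$ for dynamics with a neutral direction. In particular, we claim no horizon-independent rate for the Lorenz experiment of \cite{liyuan}. That problem satisfies Assumption~\ref{asm:basic}, so Theorem~\ref{thm:general} applies to it for large penalties and nearly feasible initial points.

\section{Examples}\label{sec:examples}

In the following two examples the iterates can be computed exactly.

\subsection{Sharpness of the rate}

Let $d=1$ and $\varphi(\xi)=2\xi$. The triangle inequality gives
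\[
\norm\mu\le\norm{J^T\mu},\qquad \norm y\le\norm{Jy}+2|y_n| .
\]
Hence \eqref{eq:licq} and \eqref{eq:hyp} hold for every $M\ge2$.

\begin{prop}\label{prop:lower}
Let $M\ge2$ and $\rho\ge1$. There is $K_0=K_0(M,\rho)$ with the following property. Take any $K\ge K_0$, any $n\ge1$, any schedule, and any $t_i$ satisfying Assumption~\ref{asm:uniform}(b) with $M_\varphi=2$. Then there are convex costs satisfying Assumption~\ref{asm:uniform}(a) on $\R$, a feasible $x^0$ with $f_i(x_i^0)-\inf f_i\le M$, and $\lambda^0$ with $\norm{\lambda^0}\le1$, such that
\[
\min_{1\le k\le K}\norm{\cR^k}_\infty^2\ge\frac{\rho}{8MK}\min\Big\{n,\Big\lfloor\frac{\log_2K}{4}\Big\rfloor\Big\}.
\]
\end{prop}

\begin{proof}
The vector $y_i=2^{i-n}$ spans $\ker J$. By \eqref{eq:coercive}, the number $q=\inner{Qy,y}$ lies in $[1/(2M),C]$. For $K\ge16$, put
\[
m=\min\Big\{n,\Big\lfloor\frac{\log_2K}{4}\Big\rfloor\Big\},\qquad
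h=\sqrt{\frac{m}{\rho qK}},\qquad
g_i=\frac{[i>n-m]}{Khy_i}.
\]
Then $\inner{g,y}=m/(Kh)=\rho hq$. So $g-\rho hQy$ is orthogonal to $\ker J$, and there is $\lambda^0$ with
\begin{equation}\label{eq:travel}
J^T\lambda^0=g-\rho hQy .
\end{equation}
We have $\norm g\le C\sqrt\rho\,K^{-1/4}$ and $\rho h\le C\sqrt{\rho\log K/K}$. Thus $\norm g\le1$ and $\norm{\lambda^0}\le1$ for $K\ge K_0(M,\rho)$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(\xi)=\max\{-1,\min\{1,\xi-2\}\}$. It is convex, has infimum $-3/2$, and has slope $-1$ on $[0,1]$. The costs $f_i(\xi)=\psi(g_i\xi)$ and the point $x^0=0$ satisfy the stated bounds.

For $0\le k\le K$, set $x^k=khy$ and $\lambda^k=\lambda^0$. These points are feasible. Since $0\le g_ix_i^k\le1$, we have $\nabla f(x^k)=-g$. By \eqref{eq:travel}, they satisfy \eqref{eq:system} with $a^k=b^k=0$. The subproblems are strictly convex, so these are the iterates of \eqref{eq:admm}. Finally, $\nabla_xL(x^k,\lambda^k)=-\rho hQy$ and $\norm{Qy}_\infty\ge q/\sum_iy_i\ge q/2$. Therefore
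\[
\norm{\cR^k}_\infty^2\ge\frac{\rho^2h^2q^2}{4}=\frac{\rho qm}{4K}\ge\frac{\rho m}{8MK}.\qedhere
\]
\end{proof}

In this example $\sigma\le2/\rho$ and $\Lambda\le2\rho$. So for $\rho\ge2/\bar\sigma$ and $K\ge K_0$, the bound \eqref{eq:part2} is attained up to a factor depending only on $M$. The costs depend on $K$, which is consistent with the $o(1/K)$ rate for each fixed problem.

\subsection{The proximal term on the initial state}

\begin{prop}\label{prop:cycle}
There is a problem with $d=1$ and $n=2$ satisfying Assumption~\ref{asm:basic} such that, for every $\rho\ge6$, the forward sweep with $t_0=t_1=t_2=0$ has an infeasible cycle of period two, with $\norm{x^0}_\infty\le2$ and $\sigma=5/(2\rho)$.
\end{prop}

\begin{proof}
Let $\varphi$ be smooth and odd, with $\varphi(\xi)=\xi$ on $[0,1/4]$ and $\varphi(\xi)=\xi-1$ on $[1/2,\infty)$. Let $\chi$ be smooth and odd, with $|\chi|<1$ on $[0,1/2)$ and $\chi=1$ on $[1/2,\infty)$. Take
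\[
f_0(\xi)=-\chi(\xi)\varphi(\xi)+\max\{\xi^2-4,0\}^3,\qquad f_1=f_2=0 .
\]
The function $f_0$ is even, coercive and $C^2$. On a sublevel set of $P$, both $x_0$ and $c(x)$ are bounded, so Assumption~\ref{asm:basic} holds. We claim that
\[
x^k=(-1)^k\Big(1+\frac5{4\rho},\ \frac1{4\rho},\ \frac1{4\rho}\Big),\qquad
\lambda^k=(-1)^k\Big(-\frac12,\ 0\Big)
\]
is generated by \eqref{eq:admm}. By symmetry, it suffices to check an even step.

Up to a constant, the objective for $x_0$ is
\[
f_0(\xi)+\frac\rho2\Big(\frac1{4\rho}-p\Big)^2\ \ge\ -|p|+\frac\rho2\Big(\frac1{4\rho}-p\Big)^2,\qquad p=\varphi(\xi).
\]
The right-hand side has the unique minimizer $p=5/(4\rho)$. With this value of $p$, equality holds exactly at $\xi=1+5/(4\rho)$.

The subproblem for $x_1$ minimizes $(\xi-\frac3{4\rho})^2+(\varphi(\xi)+\frac1{4\rho})^2$. On $|\xi|\le1/4$ its minimum is $1/(2\rho^2)$, attained at $\xi=1/(4\rho)$. Elsewhere its value is at least $(\frac14-\frac3{4\rho})^2>1/(2\rho^2)$. The last subproblem gives $x_2=\varphi(x_1)=1/(4\rho)$. Thus $c(x^k)=(-1/\rho,0)$, and the dual update sends $(1/2,0)$ to $(-1/2,0)$.
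\end{proof}

\section{Conclusion}\label{sec:conclusion}

For dynamics constraints, multiblock ADMM converges with a common large penalty under every fixed schedule, including the Jacobi scheme. Sequential and odd--even sweeps need a proximal term only on the initial state, and in general they do need it there. For uniformly hyperbolic dynamics and smooth Lipschitz costs, the parameters can be chosen independently of the horizon, and the worst-case squared blockwise KKT residual is of order $\min\{n,\log K\}/K$.

Two questions remain open. One is whether horizon-independent bounds extend to quadratic costs and to discretized hyperbolic flows, which have a neutral direction. The other is how to locate the penalty threshold adaptively, since we have not optimized the constants and they are likely to be pessimistic.

\end{document}
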